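# Personalised Differential Privacy: The Price of a Full Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The ProPer system gives each individual in a live database her own privacy budget. Its model has room for everybody. We ask what happens when only $k$ individuals can be stored, so that one person's presence forces others out.

Suppose that budgets are at most $\varepsilon\le1$ and that the system evicts only when it is full. We measure pure differential privacy against arbitrary clients. If individuals can stay for at least $k$ input steps, the best deterministic eviction policy has privacy loss exactly $(k+1)\varepsilon$, and every randomised policy has loss $\Omega(\varepsilon\log k)$.

Our main result is a simple randomised policy with loss $O(\varepsilon\log k\log T)$ on runs of any length, provided that nobody stays for more than $T$ input steps. Among policies that sample with fixed weights favouring older records, this is optimal up to a constant, for large $k$ and $(\log k)^2\le T\le2^{k^{1/10}}$. For unrestricted policies a gap of order $\log T$ remains. Finally, with no limit on stays, loss $O(\varepsilon)$ is possible if and only if a constant fraction of the memory is held in reserve.

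**Keywords** differential privacy, personal budgets, bounded memory, paging

## 1. Introduction

Differential privacy [4] limits how much the output of a system can depend on any one person. An interactive system enforces the limit by charging queries against a budget.

**Personal Budgets** Ebadi, Sands and Schneider [5] proposed to keep one budget per individual. Their system, ProPer, charges only the people whom a query touches, and silently leaves out those who cannot pay. Newcomers bring fresh budgets, so the system can run on a live database indefinitely. Its privacy proof rests on the fact that Alice's presence has no effect on how Bob is treated.

**The Trouble with a Full Memory** A system that runs indefinitely will eventually be short of space. The authors of [5] note that their model omits this. They point to Tschantz, Kaynar and Datta [14], in whose model a full memory doubles the privacy cost, because an added record also displaces another one.

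With personal budgets the effect is far larger. Imagine a clinic that stores $k$ patients. Each morning $k$ new patients arrive, and each afternoon a study uses up their budgets. Everybody fits. Now add Alice, whom no study selects. Her budget never runs out, so she keeps her slot, and every morning somebody is turned away. Each day's study then carries fresh evidence of Alice's presence, although she has never been charged.

The system could evict Alice, but it does not know whom future queries will select. Which eviction policy leaks least, and how much must it leak?

**The Price of Eviction** Call a policy *lazy* if it evicts only when it has to. Its *magnification* is the privacy loss of the whole system divided by the largest budget $\varepsilon$. Let $T$ be the retention limit, counted in input steps. For $\varepsilon\le1$ and $k,T\ge2$ we prove the following.

| Lazy policy | Magnification | Condition |
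|---|---|---|
| Turn newcomers away | at least $T-1$ | |
| Evict uniformly at random | infinite | $T=\infty$, $e^\varepsilon>1+1/k$ |
| Best deterministic policy | exactly $k+1$ | $T\ge k$ |
| **Eviction by generations** | $O(\log k\log T)$ | $T$ finite |
| Any age-weighted policy | $\Omega(\log k\log T)$ | $k$ large, $(\log k)^2\le T\le2^{k^{1/10}}$ |
| Any policy | $\Omega(\log k)$ | $k$ large, $T\ge\log k$ |

After reviewing ProPer (§2) we add bounded memory to it (§3). We then describe eviction by generations (§4) and prove it private (§5).

The difficulty is that pure privacy must hold for every sequence of answers, including those that point to very unlikely evictions. A bound on the expected number of displaced people is therefore not enough. We compare both neighbouring runs with an imaginary run that has one more slot, and prove a bound that holds whatever the imaginary run does.

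The lower bounds follow (§6), and then an account of what spare memory can buy (§7). We end with related work (§8) and the limitations of the results (§9).

## 2. Personalised Differential Privacy

We review the parts of [5] that we need. Each record $r$ has an initial budget $\mathscr E(r)$. Throughout, $0<\mathscr E(r)\le\varepsilon$ and $z=e^\varepsilon$. We write $\log$ for the binary logarithm and $H_n$ for the $n$th harmonic number.

A deterministic *client* drives ProPer with three kinds of action, and sees only the answers to its queries.

- **Input.** A finite set of new individuals is placed in a table. The environment never supplies the same individual twice.
- **Assign.** A table is set to a literal, or to $F$ of a union of tables, where $F(A\uplus B)=F(A)\uplus F(B)$. Each row is thus derived from at most one individual.
- **Query.** An $\eta$-differentially private query with finite range is applied to a table. An individual with $m$ rows in the table pays $\eta m$. If she cannot afford this, she pays nothing and her rows are left out.

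The inputs form an *input sequence* $I=(I_0,I_1,\dots)$. The members of $I_v$ have *stamp* $v$, and the number of the latest input is the *clock*. A *view* $y$ is a finite sequence of actions and answers, and $\Pr_I(y)$ is its probability. Theorem 5.2 of [5] says that adding or removing $r$ changes $\Pr_I(y)$ by a factor of at most $e^{\mathscr E(r)}$.

## 3. Bounded Memory

The *share* of an individual consists of her remaining budget and all rows derived from her. She *retires* when her budget is zero or she has no rows left. Her share can then be erased without affecting any answer.

We also allow a *retention limit* $T\in\{1,2,\dots,\infty\}$: an individual with stamp $v$ retires at the latest just before input $v+T$.

An individual is *live* from her arrival until the step at which she would retire, along the given view, if memory were unlimited. The *load* is the number of live individuals.

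**Definition 3.1 (Policy).** *A policy of capacity $k$ is a randomised online algorithm that may* evict *individuals, erasing their shares for good. The live individuals not yet evicted are the* residents*. After each input step there must be at most $k$ residents.*

*A policy may also* mute *a resident. Her share is still updated and charged, but her rows are withheld from queries.*

*The policy is* lazy *if it never mutes, and evicts only as many individuals as an input forces it to. It is* $h$-faithful *if it neither evicts nor mutes as long as the load has never exceeded $h$.*

Lazy policies are $k$-faithful. Some such requirement is needed, since evicting everybody is perfectly private. In the lower bounds for general policies, a policy may read the records, the past answers and the client's code, and may keep unlimited auxiliary state.

**Definition 3.2 (Loss).** *$\mathsf{loss}_T(\pi)$ is the least $\lambda\in[0,\infty]$ such that, under policy $\pi$ and retention limit $T$,*
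$$\Pr\nolimits_I(y)\le e^\lambda\Pr\nolimits_{I'}(y)$$
*for all clients, all budgets $\mathscr E\le\varepsilon$, all views $y$, and all $I,I'$ that differ by the presence of one individual.*

Fix a client, a view $y$ and an input sequence $I$. For a query step $\tau$ and a set $S$ of live individuals, let $p_\tau(S)$ be the probability of the answer recorded in $y$ when only the shares of $S$ are used.

**Lemma 3.3.** *The share and the retirement time of an individual do not depend on who else is in $I$. There are numbers $c_\tau(r)\ge0$ with $\sum_\tau c_\tau(r)\le\mathscr E(r)$ such that*
$$e^{-c_\tau(r)}p_\tau(S)\le p_\tau(S\cup\{r\})\le e^{c_\tau(r)}p_\tau(S). \tag{1}$$
*Moreover*
$$\Pr\nolimits_I(y)=\mathbb E\prod_\tau p_\tau(S_\tau), \tag{2}$$
*where $S_\tau$ is the set of unmuted residents when the policy is fed the answers in $y$, and the expectation is over the policy's coins.*

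*Proof.* Transformations preserve unions, so each action updates a share as a function of that share alone. The actions are fixed by $y$. This gives the first claim.

Let $c_\tau(r)$ be the amount that $r$ pays at step $\tau$. Either she contributes no rows, or she contributes $m$ rows to an $\eta$-private query and pays $\eta m$. Group privacy gives (1).

For (2), fix the policy's coins, multiply the conditional probabilities of the successive answers, and average over the coins. □

Once the view is fixed, then, arrivals and retirements follow a fixed timetable, and only the policy's choices are random.

## 4. Gen: Eviction by Generations

### 4.1 Overview of Gen

A good policy must prefer old residents, or somebody like Alice will displace newcomers for a long time. Always evicting the very oldest is also bad. Alice can then displace all $k$ people ahead of her, one after another, each just before a query about them.

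Gen groups the residents into a few generations and evicts at random within the oldest. Generations merge like the digits of a binary counter, as in the logarithmic method of Bentley and Saxe [2].

### 4.2 The Policy

An *aligned interval* of length $2^j$ is a set $\{m2^j,\dots,(m+1)2^j-1\}$.

**Definition 4.1 (Gen).** *The generation of stamp $v$ at clock $t\ge v$ is*
$$\mathsf{gen}_t(v)=\min\{j\ge0:\lfloor v/2^j\rfloor=\lfloor t/2^j\rfloor\}.$$
*At input $t$, Gen adds $I_t$ to the residents. While there are more than $k$, it evicts a uniformly random member of the highest generation present.*

**Example 4.2.** *At clock 13, stamps 0–7 have generation 4, stamps 8–11 have generation 3, stamp 12 has generation 1, and stamp 13 has generation 0.*

Gen is lazy. It stores the clock and one stamp per resident, remembers nothing about the evicted, and need not know $T$ or $\varepsilon$. A large input can be read one record at a time: older generations go first, and reservoir sampling [16] then selects among the newcomers.

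### 4.3 Generations Seen from One Stamp

Fix a stamp $u$. For $t\ge u$, call a stamp $v\le t$ *senior at $t$* if $\mathsf{gen}_t(v)\ge\mathsf{gen}_t(u)$. The stamp $u$ itself is always senior.

**Proposition 4.3.**

*(i) A stamp that is senior at $t$ is senior at every $t'\ge t$.*

*(ii) If a senior stamp has generation $j$ at $t$, then the set of all stamps of generation $j$ at $t$ depends only on $u$ and $j$.*

*(iii) Let $T$ be finite, $J=\lceil\log T\rceil$, and $t_1=(\lfloor u/2^J\rfloor+2)2^J-1$. No stamp $v>t_1-T$ is senior at $t_1$. Over all $u\le t\le t_1$ and $t-T<v\le t$, the number $\mathsf{gen}_t(v)$ takes at most $J+3$ values.*

*Proof.* (i) Let $j=\mathsf{gen}_t(v)$ and $j'=\mathsf{gen}_{t'}(v)$. Since $v\le t\le t'$, we have $j'\ge j$. By seniority, $u$ and $v$ share an aligned interval of length $2^j$. So the aligned interval of length $2^{j'}$ that contains $v$ and $t'$ also contains $u$.

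(ii) If $j=0$ then $t=u$ and the set is $\{u\}$. Otherwise the set is the left half of the aligned interval of length $2^j$ containing $t$. By seniority this is the interval containing $u$.

(iii) Stamps $v>t_1-T$ have generation at most $J$ at $t_1$, whereas $u$ has a higher one. For $u\le t\le t_1$, the quotient $\lfloor t/2^J\rfloor$ takes two values. If $v>t-T$ has generation above $J$, then $\lfloor v/2^J\rfloor=\lfloor t/2^J\rfloor-1$, so the quotient determines the generation. Hence at most two values occur besides $0,\dots,J$. □

## 5. Gen Provides Differential Privacy

Define
$$g(n)=\prod_{i=1}^n\Bigl(1+\frac{z-1}{i}\Bigr),\qquad \Lambda=\ln g(k+1).$$
Since $z^{1/i}\le1+(z-1)/i\le e^{(z-1)/i}$, we have $\varepsilon H_{k+1}\le\Lambda\le(z-1)H_{k+1}$.

**Theorem 5.1.** *Let $T$ be finite and $\varepsilon>0$. Under Gen, adding or removing an individual $r$ changes the probability of any view by a factor of at most*
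$$\exp\bigl(\mathscr E(r)+2(\lceil\log T\rceil+3)\Lambda\bigr).$$
*In particular, $\mathsf{loss}_T(\mathrm{Gen})=O(\varepsilon\log k\log T)$ for $\varepsilon\le1$ and $k,T\ge2$.*

The same bound holds without a retention limit for views with at most $T$ inputs, since the limit has no effect on those views.

For the proof, fix a view $y$. Let $I'$ be $I$ with $r$ added to input $u$. We may assume that $y$ reaches input $u$. Before that input the two runs are identical if they use the same coins, and we fix those coins from now on.

At each clock $t\ge u$, list the individuals of $I'_0\cup\dots\cup I'_t$ by decreasing generation, breaking ties with a fresh uniformly random permutation. Gen is equivalent to keeping the last $k$ residents in this list.

We run three memories with the same lists, all starting from the residents held just before input $u$:

- $S$ has capacity $k$ and receives $I$;
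- $S'$ has capacity $k$ and receives $I'$;
- the *reference memory* $U$ has capacity $k+1$ and receives $I'$.

Let $U_t$ be the content of $U$ just after input $t$. Call $t$ *full* if $|U_t|=k+1$. At a full clock, the *pool* $P_t$ is the highest generation present in $U_t$, and $\xi_t\in P_t$ is the member of $U_t$ that comes first in the list.

The invariant relating the memories is a form of the inclusion property of Mattson et al. [12].

**Proposition 5.2.** *From input $u$ on, each of $S$ and $S'$ equals $U$ with at most one member removed, called its* hole*. Before the evictions at input $u$, the hole of $S$ is $r$ and $S'$ has none. A hole remains the hole until it leaves $U$. A new hole arises exactly when $t$ is full and the previous hole, if any, is not in $U_t$. The new hole is then $\xi_t$.*

In the last case we say that the memory *draws* at $t$.

*Proof.* A retirement removes an individual from every memory that holds her, which preserves the claim.

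At an input, let $Y$ be the content of $U$ before eviction, and let $Y\setminus X$ be that of the smaller memory, where $|X|\le1$. If $|Y|\le k$, neither memory evicts. Otherwise $U_t$ consists of the last $k+1$ members of $Y$. If $X$ meets $U_t$, the last $k$ members of $Y\setminus X$ are $U_t\setminus X$. If it does not, they are $U_t\setminus\{\xi_t\}$. □

**Proposition 5.3.** *Conditionally on the whole history $(U_t)_{t\ge u}$, the $\xi_t$ are independent, and each is uniform in $P_t$.*

*Proof.* Retirement times are fixed by $y$. So fixing the history imposes one condition on each list, namely that a given set is cut down to $U_t$. The lists therefore remain independent. The condition on list $t$ is invariant under permuting the members of $P_t$. □

Now fix a history of $U$. Let $t^*$ be the first clock $t\ge u$ at which $U_t$ has no member with a senior stamp, or $\infty$ if the view contains no such clock. Before $t^*$, every pool consists of senior members.

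**Proposition 5.4.** *$S$ and $S'$ are equal from the end of input $t^*$ on.*

*Proof.* The individual $r$ has a senior stamp, and so did every hole drawn before $t^*$ when it was drawn. By Proposition 4.3(i) these stamps are still senior at $t^*$. Hence none of these individuals is in $U_{t^*}$. By Proposition 5.2, either both memories have no hole or both draw $\xi_{t^*}$. Afterwards they receive the same inputs and lists. □

It remains to count the draws before $t^*$.

**Lemma 5.5 (Main lemma).** *Let $N$ be the number of draws made before $t^*$ by one of $S$ and $S'$. For every history of $U$, the conditional expectation satisfies*
$$\mathbb E\,z^N\le M,\qquad\text{where } M=g(k+1)^{\lceil\log T\rceil+3}.$$

*Proof.* The members of $U_t$ have stamps above $t-T$. By Proposition 4.3(iii), every clock of the view before $t^*$ is below $t_1$, and the pools at these clocks have at most $\lceil\log T\rceil+3$ different generations.

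Suppose that two such pools, at clocks $t<t'$, have the same generation. By Proposition 4.3(ii) they are defined by the same set of stamps, all of which are at most $t$. Nobody re-enters $U$, so $P_{t'}\subseteq P_t$.

Order the individuals by the time at which they leave $U$. Put those who never leave last, and break ties arbitrarily. The history fixes this order.

For each of the generations $j$ above, keep a counter $n_j$, initially $k+1$. When the memory draws $x$ from a pool $P$ of generation $j$, set $n_j$ to the number of members of $P$ that follow $x$ in the order. At its next draw from generation $j$, the individual $x$ has left $U$, and the new pool consists of members of $P$ that have not. Thus at every draw the pool has some size $n\le n_j$.

Whether the memory draws at $t$ is determined by the earlier $\xi$'s. By Proposition 5.3, the new value of the counter is therefore uniform in $\{0,\dots,n-1\}$. The definition of $g$ gives $ng(n)-(n-1)g(n-1)=zg(n-1)$. Summing this identity, we obtain
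$$z\cdot\frac1n\sum_{i=0}^{n-1}g(i)=g(n)\le g(n_j).$$
Hence $z^{\text{draws so far}}\prod_jg(n_j)$ is a supermartingale. It starts at no more than $M$. It ends at no less than $z^N$, because $g\ge1$. □

*Proof of Theorem 5.1.* Condition on the history of $U$ and on the $\xi_t$ with $t\ge t^*$. By Proposition 5.3, Lemma 5.5 still applies to the numbers $N$ and $N'$ of draws made by $S$ and $S'$.

Let $W$ and $W'$ be the products in (2) for the two runs. Their factors before input $u$ are equal and fixed. By Proposition 5.4, so are their factors after input $t^*$. Let $C$ be the product in which the remaining factors are evaluated on $U$. It too is fixed by the conditioning.

By (1), the absence of a hole $x$, for as long as it is the hole, changes the product by a factor of at most $e^{\mathscr E(x)}\le z$. Therefore
$$Ce^{-\mathscr E(r)}z^{-N}\le W\le Ce^{\mathscr E(r)}z^{N},\qquad Cz^{-N'}\le W'\le Cz^{N'}.$$
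By Jensen's inequality, $\mathbb E z^{-N}\ge1/\mathbb E z^N\ge1/M$, and likewise for $N'$. So the conditional expectations of $W$ and $W'$ are within a factor $e^{\mathscr E(r)}M^2$ of each other. Averaging over the conditioning and applying (2) completes the proof. □

The overhead in Theorem 5.1 depends on the largest budget. It becomes personal if only people with similar budgets compete for space.

**Corollary 5.6.** *Suppose that $\mathscr E\le1$ and $T$ is finite. Give each budget class $(2^{-i-1},2^{-i}]$ its own $k$ slots, managed by an independent copy of Gen. Then the privacy loss of $r$ is at most*
$$\mathscr E(r)\bigl(1+8(\lceil\log T\rceil+3)H_{k+1}\bigr).$$

*Proof.* Fix the coins of the other classes. Given the view, their residents do not depend on $r$, so they can be absorbed into $p_\tau$. Apply the proof above with $\varepsilon=2^{-i}$, for which $z-1\le2\varepsilon\le4\mathscr E(r)$. □

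## 6. Lower Bounds

### 6.1 Probing

In this section every budget equals $\varepsilon$. To *probe* an individual, the client selects her single row and asks whether the resulting table is empty. It uses randomised response, which tells the truth with probability $z/(1+z)$. This query is $\varepsilon$-private. It retires her and charges nobody else.

The client can also toss coins for free, by running a randomised query on an empty literal table. The policy cannot predict these coins.

A *script* is a fixed finite input sequence together with a client that only inputs, tosses coins and probes live individuals. Run the policy on a script, feeding it the answer "empty" to every probe. A *miss* is a probe of somebody who has been evicted or muted.

**Lemma 6.1.** *Let $\pi$ be $h$-faithful. Suppose that for each outcome of the client's coins there are $d$ unprobed individuals whose removal keeps the load at most $h$. If $N$ is the number of misses, then*
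$$\mathsf{loss}_T(\pi)\ge\frac1d\ln\mathbb E z^N\ge\frac\varepsilon d\,\mathbb EN,$$
*where the expectation is over the coins of both client and policy.*

*Proof.* Choose an outcome $\kappa$ of the client's coins with $\mathbb E[z^N\mid\kappa]\ge\mathbb Ez^N$. Consider the view with these coins in which all $n$ probes answer "empty". By (2), its probability is $\Pr(\kappa)(1+z)^{-n}\,\mathbb E[z^N\mid\kappa]$.

Without the $d$ individuals there are no misses, so the probability is $\Pr(\kappa)(1+z)^{-n}$. Removing them one at a time gives the first inequality. The second is Jensen's. □

**Example 6.2.** Let Alice arrive at input 0. Let each of the next $R<T$ inputs bring $k$ people, who are all probed at once.

Turning newcomers away gives $N=R$, so its loss is at least $(T-1)\varepsilon$. Uniformly random eviction spares Alice throughout with probability $(k/(k+1))^R$, and in that case $N=R$. Thus $\mathbb Ez^N\ge(zk/(k+1))^R$, and the loss is infinite when $T=\infty$ and $z>1+1/k$.

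### 6.2 Arbitrary Policies

The next script adapts the classical adversaries for paging [8, 17].

**Theorem 6.3.** *Let $\pi$ have capacity $k$.*

*(i) If $\pi$ is $k$-faithful and $T\ge k$, then $\mathsf{loss}_T(\pi)\ge\Lambda-\varepsilon\ge(H_{k+1}-1)\varepsilon$.*

*(ii) If $\pi$ is deterministic and lazy and $T\ge k$, then $\mathsf{loss}_T(\pi)\ge(k+1)\varepsilon$.*

*(iii) If $\pi$ is $h$-faithful, where $1\le h\le k$, and $s=k+1-h$, then*
$$\mathsf{loss}_T(\pi)\ge\frac\varepsilon4\min\Bigl\{T,\Bigl\lfloor\log\frac k{2s}\Bigr\rfloor\Bigr\}.$$

*Proof.* Take integers $n_0>n_1>\dots>n_R=d$ with $R\le T$. Input 0 brings $n_0$ *originals*. Round $i$, for $0\le i<R$, starts with $n_i$ live originals and has two parts.

1. Input $i$ brings $n_0-n_i$ new *fillers*, so that the load is $n_0$.
2. The client probes all these fillers and a uniformly random set of $n_i-n_{i+1}$ live originals.

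After the first part, at least $n_0-k$ live individuals have been evicted. Whatever the past, each of them is probed in this round with probability at least $1-n_{i+1}/n_i$. Removing the $d$ originals that are never probed keeps the load at most $n_0-d$.

(i) Take $n_i=k+1-i$ and $R=k$. Given the past, round $i$ contains a miss with probability at least $1/n_i$. So
$$\mathbb Ez^N\ge\prod_{m=2}^{k+1}\Bigl(1+\frac{z-1}m\Bigr)=e^{\Lambda-\varepsilon},$$
and Lemma 6.1 applies with $d=1$.

(ii) Use the same script. A lazy policy lacks exactly one live individual in each round. Since the policy is deterministic, we can choose the coin outcomes round by round so that this individual is always probed. This gives $k$ misses, and the last original is still a resident.

Append a probe of her with the answer "not empty". The resulting view is $z^{k+1}$ times as likely with her as without her.

(iii) Let $R$ be the stated minimum, which we may assume is positive. Take $n_0=k+s$, and $n_i=(2s-1)2^{R-i}$ for $i\ge1$. Then $n_{i+1}\le n_i/2$, so each round has at least $s/2$ expected misses. Also $d=2s-1$ and $n_0-d=h$. Lemma 6.1 gives loss at least $\varepsilon Rs/(2d)\ge\varepsilon R/4$. □

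Since $\Lambda\ge3\varepsilon/2$, part (i) and Theorem 5.1 show that Gen is within a factor $O(\log T)$ of the best $k$-faithful policy, for every $\varepsilon>0$ and every finite $T\ge\max\{k,2\}$.

### 6.3 Age-Weighted Policies

The usual way to favour fresh data is to sample with weights that depend on age.

**Definition 6.4.** *A lazy policy is* age-weighted *if there are fixed numbers $w_t(0)\ge w_t(1)\ge\dots\ge w_t(t)>0$ such that each eviction at clock $t$ picks a resident with probability proportional to the weight of her stamp. We also include policies whose eviction probabilities are limits of these.*

Uniform eviction is age-weighted, and so is any polynomial or exponential preference for age. Gen is the limit of $w_t(v)=\omega^{\mathsf{gen}_t(v)}$ as $\omega\to\infty$. Within this class, both logarithms in Theorem 5.1 are necessary.

**Theorem 6.5.** *There are constants $c>0$ and $k_0$ such that, if $k\ge k_0$ and $(\log k)^2\le T\le2^{k^{1/10}}$, every age-weighted policy has $\mathsf{loss}_T\ge c\,\varepsilon\log k\log T$.*

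Appendix A contains the proof.

## 7. Spare Memory

Suppose that we have $k$ slots but promise undisturbed service only up to load $h\le k$. The difference can be used to blur the moment at which an individual stops taking part.

Order individuals by stamp, breaking ties by a fixed order on records. *FIFO* is the lazy policy that evicts the oldest resident.

**Definition 7.1 (Soft FIFO).** *Evict as FIFO does. In addition, give each individual $x$ an independent secret tolerance $\theta_x$, uniform in $\{h,\dots,k\}$. Mute her for good once $\theta_x$ younger individuals are live at the same time.*

While $x$ is a resident, FIFO has evicted nobody younger. So the system can compute this count, and it evicts $x$ exactly when the count reaches $k$. The policy is $h$-faithful. For $h=k$ it is plain FIFO.

**Theorem 7.2.** *Let $1\le h\le k$ and $s=k+1-h$. For every $T$, including $\infty$, Soft FIFO has loss at most*
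$$\varepsilon+k\ln\Bigl(1+\frac{z-1}s\Bigr).$$

*Proof.* Fix a view, and let $I'$ be $I$ with $r$ added at input $u$. Leaving $r$ out of every factor of (2) costs a factor of at most $z$. It remains to account for her effect on the others.

For another individual $x$, let $\sigma_x(\theta)$ be the first step at which at least $\theta$ individuals younger than $x$ are live under $I$, or the end of the view if there is no such step. Define $\sigma'_x(\theta)$ in the same way under $I'$. While she is live, $x$ takes part in exactly the queries that precede her *cutoff*, which is $\sigma_x(\theta_x)$ or $\sigma'_x(\theta_x)$. Cutoffs of different individuals are independent. Since $r$ raises any count by at most one,
$$\sigma_x(\theta-1)\le\sigma'_x(\theta)\le\sigma_x(\theta). \tag{3}$$

Nothing changes before input $u$, and nothing changes for individuals younger than $r$. An older individual who is not a resident just after input $u$ under $I$ takes no further part in either run. So at most $k$ individuals are affected. We change their cutoffs from $\sigma$ to $\sigma'$ one individual at a time.

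Fix all cutoffs except that of $x$, and let $f$ be the product in (2) as a function of her cutoff. By (1), either $f$ is identically zero, or $\ln f$ has total variation at most $\varepsilon$.

In the second case, walk away from a minimiser of $f$. After variation $a$ in $\ln f$, a step of variation $b$ changes $f$ by at most $(e^{a+b}-e^a)\min f$. Suppose that the two directions have total variations $a_1$ and $a_2$, so that $a_1+a_2\le\varepsilon$. Then the total variation of $f$ is at most
$$(e^{a_1}-1+e^{a_2}-1)\min f\le(z-1)\min f.$$

By (3), the $s$ intervals from $\sigma'_x(\theta)$ to $\sigma_x(\theta)$ do not overlap. Hence the averages of $f$ under the two cutoff distributions differ by at most $(z-1)\min f/s$. Both averages are at least $\min f$, so they are within a factor $1+(z-1)/s$ of each other. Multiplying over the affected individuals gives the result. □

**Corollary 7.3.**

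*(i) For $T\ge k$, FIFO has loss exactly $(k+1)\varepsilon$ and is optimal among deterministic lazy policies.*

*(ii) Let $T=\infty$, $\varepsilon\le1$ and $1\le h(k)\le k$. There are $h(k)$-faithful policies of capacity $k$ whose magnification stays bounded as $k\to\infty$ if and only if $k-h(k)=\Omega(k)$.*

*Proof.* For (i), take $s=1$ in Theorem 7.2 and use Theorem 6.3(ii). For (ii), Theorem 7.2 bounds the magnification by $1+2k/s$. Theorem 6.3(iii) shows that it is unbounded whenever $k/s$ is. □

## 8. Related Work

We discuss earlier work under four headings.

**Individual Accounting** Personal budgets [5] have since been extended to Rényi privacy by Feldman and Zrnic [7], to repeated selection under pure privacy by Ghazi et al. [9], and to target charging with filters by Liu et al. [11]. In these systems, whether an individual is dropped is decided independently of the other records, given the public history. Competition for memory breaks that independence. We know of no earlier analysis of eviction under personal budgets.

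**Privacy and Bounded Memory** The closest work is that of Tschantz, Kaynar and Datta [14], who observed that a full memory magnifies privacy loss. In their system the length of a record's stay is fixed in advance, and the factor is two. Theorem 6.3 shows that no constant factor is possible for lazy policies once stays depend on what the client selects. Epasto, Lyu and Manurangsi [6] prove space lower bounds for particular user-level private estimation tasks. Our question concerns the privacy lost by a general query system of a given size.

**Cascades** One added record can also set off a chain of changes when data is cut into consecutive slices [3], or when the degrees of a graph are truncated [1, 10]. Cohen et al. [3] stop the chain by adding noise to slice sizes. Jain, Smith and Wagaman [10] privately test that the input is safe. Both obtain approximate privacy. A lazy policy has a hard capacity that it must fill, so it can neither perturb the number of residents nor stop serving an overloaded stream.

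**Paging and Stability** Several of our tools come from paging. The harmonic count for a shrinking pool underlies the marking algorithm and the lower bound of Fiat et al. [8]. Young [17] found the logarithmic dependence on spare memory. The inclusion of a smaller memory in a larger one is due to Mattson et al. [12].

Reineke and Salinger [13] study how the number of page faults changes when a request sequence is perturbed, and they too find linear and harmonic bounds. For privacy it also matters *which* individuals are missing. Work on the sensitivity of algorithms [15] measures such differences, but in expectation. What we add for pure privacy is the conditioning on a reference memory, together with generations that bound the draws for every history of that memory.

## 9. Conclusion

When individuals with personal budgets share a bounded memory, the privacy loss of one can include the budgets of those she displaces. For deterministic lazy policies the worst-case loss grows linearly with the size of the memory. Random eviction from the oldest generation reduces it to $O(\varepsilon\log k\log T)$ for $\varepsilon\le1$, without wasting a slot or changing any primitive query.

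**On the Remaining Gap** We have matching bounds for deterministic lazy policies and, in the range of Theorem 6.5, for age-weighted policies. For unrestricted policies the bounds differ by a factor of order $\log T$. We do not know whether a lazy policy can have magnification polylogarithmic in $k$ alone.

**On Limitations of the Model** We count stored individuals and ignore the size of their shares. Like [5], we ignore side channels such as timing. The lower bounds concern pure privacy, and systems that run the client's queries unchanged on the individuals they keep. Finally, a loss proportional to each person's own budget is obtained only with separate memories for different budget classes (Corollary 5.6). Obtaining it with one shared lazy memory is left open.

## A. Proof of Theorem 6.5

At each scale of age, the weights either rise steeply or they do not. In the first case we make Alice displace members of an older cohort, and in the second, members of a younger one.

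*Proof.* We first treat positive finite weights. Set
$$R=\lfloor\tfrac1{10}\log k\rfloor,\qquad G=\lfloor\tfrac1{10}\log T\rfloor,\qquad b=\lceil k^{3/4}\rceil,\qquad D=2RG,$$
and let $A_i=4^{i+1}D$ for $1\le i\le G$. For large $k$, the assumptions on $T$ give
$$R,G\ge1,\qquad G2^Rb<k,\qquad RGk^{-1/4}\le\tfrac12,\qquad 3A_G\le T.$$
The last inequality uses $4^G\le T^{1/5}$ and $R\le\sqrt T/10$.

**Choosing Alice's stamp.** Call a clock $t\ge2A_G$ *$i$-steep* if
$$w_t(t-2A_i)\ge\sqrt k\;w_t(t-A_i).$$
Let $f_i(x)=1$ if at least $R$ clocks of the *window* $\{x+1,\dots,x+2R\}$ are $i$-steep, and let $f_i(x)=0$ otherwise. Put $o_i=2R(G-i)$ and $e_i=3A_i/2$.

Choose $u$ uniformly from $\{2A_G,\dots,5A_G-1\}$. Since $0\le e_i-o_i\le3A_G/2$, the expectations of $f_i(u+o_i)$ and $f_i(u+e_i)$ differ by at most $1/2$. Hence
$$\mathbb E\sum_{i=1}^G\bigl(f_i(u+o_i)+1-f_i(u+e_i)\bigr)\ge G/2.$$
We can therefore fix $u$ so that one of two cases holds.

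- **Case 1:** $f_i(u+o_i)=1$ for at least $G/4$ indices $i$.
- **Case 2:** $f_i(u+e_i)=0$ for at least $G/4$ indices $i$.

Fix a case that holds, and call its indices *good*.

**The script.** Alice has stamp $u$ and is never probed. For each good $i$, a *cohort* of $2^Rb$ individuals arrives with a common stamp, and later goes through $R$ rounds at clocks specified below.

In each round, the input brings enough fillers to make the load $k+1$. The client then probes the fillers and a uniformly random half of the live members of the cohort. After the cohort's last round, the client probes the rest of it. All other inputs are empty.

Outside the rounds the load is at most $k$. Without Alice it is always at most $k$.

In a round, an *outsider* is a live individual who is neither a filler nor a member of the current cohort. We arrange that the outsiders together weigh at most $\sqrt k$ times as much as one cohort member.

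**Case 1.** Give cohort $i$ the stamp $u-2A_i$. Hold its rounds at $R$ of the $i$-steep clocks in the window after $u+o_i$. These windows are disjoint and lie in $(u,u+D]$, with larger $i$ coming first.

At such a clock $t$, the cohort's stamp is at most $t-2A_i$. The outsiders are Alice and the cohorts with smaller indices, and their stamps are at least $u-A_i/2\ge t-A_i$. By steepness and monotonicity, each outsider weighs at most $1/\sqrt k$ times as much as a cohort member. There are at most $k$ outsiders.

**Case 2.** Give cohort $i$ the stamp $u+A_i/2$. Hold its rounds at $R$ clocks that are not $i$-steep in the window after $u+e_i$.

Such a clock satisfies $u+3A_i/2<t<u+2A_i$. So earlier cohorts have retired, later ones have not arrived, and Alice is the only outsider. Her stamp is at least $t-2A_i$, and the cohort's stamp is at most $t-A_i$. Since $t$ is not $i$-steep, she weighs less than $\sqrt k$ times as much as a cohort member.

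In both cases all ages stay below $3A_G\le T$, so the retention limit plays no part.

**Counting misses.** The policy is lazy and the load never exceeds $k+1$. So in each round exactly one live individual is missing from memory. A new eviction happens only if nobody was missing, and it is then made from the whole live set.

The cohort has at least $b$ live members, so this eviction takes an outsider with probability at most $\sqrt k/b\le k^{-1/4}$. The probability that an outsider is ever evicted is therefore at most $RGk^{-1/4}\le1/2$.

If no outsider has been evicted by the end of a round's input, the missing individual is a filler or a cohort member. She is then probed in that round with probability at least $1/2$. Each round thus contains a miss with probability at least $1/4$. There are at least $RG/4$ rounds, so $\mathbb EN\ge RG/16$. Lemma 6.1, with $d=1$, gives
$$\mathsf{loss}_T\ge\varepsilon RG/16=\Omega(\varepsilon\log k\log T).$$

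**Limits.** For fixed $k$ and $T$, the construction uses finitely many scripts. Given a convergent sequence of weighted policies, some one script has $\mathbb EN\ge RG/16$ for infinitely many of them. This expectation is continuous in the finitely many eviction probabilities involved, so the bound also holds for the limiting policy. □
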